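# The scenario duality gap of nonconvex multistage programs with one stock and nonnegative costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider multistage stochastic programs with arbitrary compact stage sets and nonnegative linear costs. Each node is linked to its successors by one scalar stock, which may be disposed of freely. We show that the optimal value is at most $4+6\ln S$ times the Lagrangian bound of scenario decomposition, where $S$ is the number of scenarios. The order is optimal: lot-sizing with concave production costs attains the factor $(1-o(1))\ln S$. In terms of the horizon $T$ alone, the factor is at most $T$ and can be of order $\sqrt T$. Nodal and geographical decomposition admit no finite factor on the same class. Neither does scenario decomposition when two unrestricted linking inequalities are allowed.

**Key words:** Stochastic programming, scenario decomposition, nonconvex, duality gap, lot-sizing, maximal inequality

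**MSC:** 90C15, 90C11, 90C26

## 1 Introduction

A multistage stochastic program with finitely many scenarios is described by a scenario tree. Let the tree have nodes $n=1,\dots,N$, root $1$, and $S$ scenarios. Each scenario $s$ is a path of $T$ nodes from the root to a leaf and has probability $p_s>0$. We write $a(n)$ for the predecessor of node $n$ and $\pi_n$ for its probability. We study the problem

$$V=\min_x\ \sum_{n=1}^N\pi_n\langle f_n,x_n\rangle \tag{1}$$

$$\text{subject to}\quad A_nx_n+B_{a(n)}x_{a(n)}\ge c_n,\qquad n=1,\dots,N, \tag{2}$$

$$x_n\in X_n,\qquad n=1,\dots,N. \tag{3}$$

The second term in (2) is zero at the root. Throughout, the problem is feasible, the sets $X_n$ are compact subsets of Euclidean spaces, and $\langle f_n,x\rangle\ge0$ for $x\in X_n$. The sets $X_n$ may contain integrality requirements, capacities, and nonlinear constraints. A bounded, lower semicontinuous, nonnegative cost function is covered by making its epigraph variable a component of $x_n$.

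Let $m$ be the number of rows in (2). If $m=1$, we call (1)–(3) a *one-stock problem*. The scalar $B_nx_n$ is then all that node $n$ passes to its successors, and a larger value never restricts them. Examples are an inventory with free disposal, an installed capacity, or a reservoir with spillage. The stock may be transformed nonlinearly within a stage.

Scenario decomposition relaxes nonanticipativity and gives a lower bound $D^{na}$ on $V$ (see [2]). Nodal decomposition relaxes (2) and gives a bound $D^d$. Geographical decomposition relaxes the constraints coupling the components of a system and gives a bound $D^c$. Dentcheva and Römisch [5] identified the convex programs equivalent to these duals, proved $D^d\le D^{na}$, and gave conditions for comparing both with $D^c$. A related comparison for restricted multipliers appears in [4]. These results order the bounds but do not say how far they are from $V$. We ask whether the form of the dynamics alone guarantees the quality of $D^{na}$, whatever nonconvexities occur within the stages.

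Additive estimates of duality gaps are discussed in [1, 12, 14]. The estimate of Takriti and Birge [14] depends on the costs and on the number of branching points. The closest earlier result is that of Dey, Molinaro and Wang [6]. For two-stage covering integer programs they show that scenario-specific cuts give a bound within the factor $S$ of the optimum, and that this factor is tight. Cifuentes, Dey and Xu [3] obtain multiplicative bounds for a hierarchy of strengthened duals of tree-structured binary packing and covering problems. Nonlinear dual terms that close the gap are studied in [3, 15], cuts combining several scenarios in [9], and random packing instances in [7]. The multiplicative bounds in [3, 6] use the packing or covering form of all constraints. We are not aware of such a bound for arbitrary stage sets.

Our main result, proved in Section 3, is that every one-stock problem satisfies

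$$D^{na}\le V\le(4+6\ln S)\,D^{na}.$$

The factor does not depend on the horizon, the probabilities, the dimensions, or the numerical data. The proof constructs a feasible policy from a solution of the convexified problem. It combines three classical tools: total unimodularity of interval matrices [11], the covering argument for the one-sided maximal inequality [10], and the heavy-path decomposition of Sleator and Tarjan [13].

Section 4 shows that the logarithm is necessary. It also shows that the order is $m\log S$ for $m$ stocks that can be controlled separately, when $S$ is sufficiently large relative to $m$. Section 5 treats the dependence on the horizon. In Section 6 we turn to the other two decompositions and to the role of our assumptions.

## 2 The scenario dual and its convex equivalent

For $x\in X_n$ define the *requirement*, the *outgoing stock*, and the *weighted cost* by

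$$r_n(x)=c_n-A_nx,\qquad o_n(x)=B_nx,\qquad \kappa_n(x)=\pi_n\langle f_n,x\rangle\ge0 .$$

At a leaf, $B_n$ may be chosen arbitrarily. Constraint (2) becomes

$$r_1(x_1)\le0,\qquad r_n(x_n)\le o_{a(n)}(x_{a(n)})\quad(n\ne1).$$

Let $Y_s$ be the compact set of sequences $(x_n)_{n\in s}$ satisfying (2) and (3) along scenario $s$. We call its elements *trajectories*. The scenario bound is

$$D^{na}=\sup_\mu\ \sum_{s=1}^S\ \min_{x\in Y_s}\ \sum_{n\in s}\langle p_sf_n+\mu_n^s,x_n\rangle ,$$

where the multipliers satisfy $\sum_{s\ni n}\mu_n^s=0$ for every $n$. Note that all components of $x_n$, including any epigraph variable, receive a multiplier.

The following description is Proposition 3.4 of [5]; we use the numbering of the preprint version. Since dual attainment is not needed here, no constraint qualification is required.

**Proposition 2.1** *It holds that*

$$D^{na}=\min\Big\{\sum_{n=1}^N\kappa_n(\bar x_n):\ (\bar x_n)_{n\in s}\in\operatorname{co}Y_s,\ s=1,\dots,S\Big\}. \tag{4}$$

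**Proof:** The inner minima do not change when $Y_s$ is replaced by its compact convex hull. The minimax theorem then allows us to exchange supremum and minimum. The supremum of the multiplier terms is zero if the scenario copies agree at every node, and is $+\infty$ otherwise. □

We shall use only the information about costs contained in (4).

**Definition 2.2** *A vector $w\in\mathbb R_+^N$ is a budget if, for every scenario $s$, there is a finitely supported probability measure $P_s$ on $Y_s$ such that*

$$\int\kappa_n(x_n)\,dP_s(x)\le w_n\qquad\text{for all }n\in s .$$

If $\bar x$ solves (4), then $w_n=\kappa_n(\bar x_n)$ is a budget with $\sum_nw_n=D^{na}$. Two scenarios may use very different distributions of the stock at a common node. The task is to find one policy that serves all of them.

## 3 A logarithmic bound for scenario decomposition

Until Corollary 3.5 we assume $m=1$. We first show how to meet prescribed stock targets along one path of the tree. We then choose the targets on all paths.

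### 3.1 Stock targets along a path

For a sequence $(\alpha_l)$ write $\alpha[l,i]=\alpha_l+\dots+\alpha_i$. Fix a set $J\subseteq\{1,\dots,k\}$ containing $k$, and weights $\rho_i>0$, $i\in J$, with sum one. For $\theta\in(0,1)$ and $\Lambda>0$ put

$$\gamma_i=\frac1\Lambda\Big(1+\ln\frac1{\theta\rho_i}\Big),\qquad i\in J. \tag{5}$$

**Lemma 3.1** *Let $w,\alpha\in\mathbb R_+^k$, with $\alpha_i=0$ for $i\notin J$. Assume that*

$$\sum_{l=1}^i\frac{w_l}{\alpha[l,i]}\ge\gamma_i\qquad\text{whenever }\alpha_i>0. \tag{6}$$

*Then $\alpha[1,k]\le\dfrac{\Lambda}{1-\theta}\,w[1,k]$.*

**Proof:** We may assume $\bar\alpha:=\alpha[1,k]>0$. Call $i\in J$ *large* if $\alpha_i\ge\theta\rho_i\bar\alpha$. The entries of $\alpha$ at large indices sum to at least $(1-\theta)\bar\alpha$.

Fix a large index $i$, and define

$$\Phi_i=\max_{l\le i}\frac{w[l,i]}{\alpha[l,i]},\qquad F(u)=\sum_{l\le i:\ \alpha[l,i]\le u}w_l .$$

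The index set in $F(u)$ is empty for $u<\alpha_i$, and is otherwise an interval ending at $i$. Hence $F(u)\le\Phi_i\min\{u,\bar\alpha\}$, and

$$\sum_{l=1}^i\frac{w_l}{\alpha[l,i]}=\int_{\alpha_i}^\infty\frac{F(u)}{u^2}\,du\le\Phi_i\Big(1+\ln\frac{\bar\alpha}{\alpha_i}\Big)\le\Phi_i\Lambda\gamma_i .$$

By (6), $\Phi_i\ge1/\Lambda$. Thus every large $i$ is the right endpoint of an interval $[l,i]$ with $\alpha[l,i]\le\Lambda w[l,i]$.

Select such an interval for the rightmost large index. Repeat with the rightmost large index not yet covered. The selected intervals are disjoint and cover all large indices. Summing over them gives $(1-\theta)\bar\alpha\le\Lambda w[1,k]$. □

Now let $1,\dots,k$ label consecutive nodes of a path in the tree. Suppose that an incoming stock $z_0$ and targets $z_i$, $i\in J$, are given. For $j\in J\cup\{0\}$ and $i>j$, a *run from $j$ to $i$* is a sequence $x_l\in X_l$, $j<l\le i$, such that

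$$r_{j+1}(x_{j+1})\le z_j,\qquad r_l(x_l)\le o_{l-1}(x_{l-1})\quad(j+1<l\le i).$$

Its cost is $\sum_l\kappa_l(x_l)$. It *meets the target at $l\in J$* if $o_l(x_l)\ge z_l$.

**Lemma 3.2** *Assume that for each $i\in J$ there is a finitely supported nonnegative measure $Q_i$ on the runs from $0$ to $i$ that meet the target at $i$. Assume that $Q_i$ has total mass at least $\gamma_i$ and that*

$$\int\kappa_l(x_l)\,dQ_i(x)\le w_l\qquad(l\le i).$$

*Then some run from $0$ to $k$ meets all targets and costs at most $\dfrac{\Lambda}{1-\theta}\,w[1,k]$.*

**Proof:** Take $i\in J$ and a run $x$ in the support of $Q_i$. Let $j$ be the largest element of $J$ below $i$ for which $o_j(x_j)\le z_j$. Put $j=0$ if there is none. Then $(x_{j+1},\dots,x_i)$ is a run from $j$ to $i$ that meets all targets in $(j,i]$. We call it a *link covering* $(j,i]$. There are finitely many links, and they cover $J$ because every $\gamma_i$ is positive.

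Consider the problem of selecting links of minimum total cost that cover $J$. Its constraint matrix is an interval matrix and hence totally unimodular [11, Chapter 19]. By linear programming duality, its optimal value equals $\alpha[1,k]$ for some $\alpha\ge0$ supported on $J$ and satisfying

$$\alpha[j+1,i]\le\sum_{l=j+1}^i\kappa_l(x_l) \tag{7}$$

for every link.

Let $\alpha_i>0$. Applying (7) to the link obtained from any $x$ in the support of $Q_i$ gives

$$1\le\sum_{l=j+1}^i\frac{\kappa_l(x_l)}{\alpha[j+1,i]}\le\sum_{l=1}^i\frac{\kappa_l(x_l)}{\alpha[l,i]} .$$

Integration with respect to $Q_i$ yields (6). By Lemma 3.1, an optimal cover costs at most $\Lambda w[1,k]/(1-\theta)$.

It remains to merge the selected links. They cover every node $l$, because a link covering the first element of $J$ at or after $l$ starts at an index below $l$. Among the decisions that selected links make at $l$, let $\hat x_l$ be one with the largest outgoing stock. The sequence $\hat x$ meets all targets. Since costs are nonnegative, it costs no more than the cover.

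To check that $\hat x$ is a run, suppose that $\hat x_l$ comes from a link $x$ covering $(j,i]$. If $l>j+1$, then

$$r_l(\hat x_l)\le o_{l-1}(x_{l-1})\le o_{l-1}(\hat x_{l-1}).$$

If $l=j+1$, then $r_l(\hat x_l)\le z_j$. This is the required inequality when $j=0$. For $j\in J$ it suffices because $z_j\le o_j(\hat x_j)$. □

### 3.2 From paths to trees

A *path partition* divides the nodes of the tree into disjoint paths, each directed away from the root and ending at a leaf. Its *height* is the largest number of these paths met by one scenario.

**Theorem 3.3** *Consider a one-stock problem whose tree has a path partition of height $h$. For every budget $w$ and every $\theta\in(0,1)$,*

$$V\le\frac{\ln S+h\,(1+\ln(1/\theta))}{1-\theta}\ \sum_{n=1}^Nw_n .$$

**Proof:** Put $\Lambda=\ln S+h(1+\ln(1/\theta))$. For a path $\Gamma$ of the partition, let $S_\Gamma$ be the number of scenarios through its first node. The last node of such a scenario on $\Gamma$ is called its *exit*. Let $J$ be the set of exits on $\Gamma$, and let $\rho_i$ be the fraction of the $S_\Gamma$ scenarios that exit at $i$. Define $\gamma_i$ by (5).

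Suppose that a scenario meets $\Gamma_1,\dots,\Gamma_g$ in this order, so $g\le h$. For $j<g$, its exit from $\Gamma_j$ has weight at least $S_{\Gamma_{j+1}}/S_{\Gamma_j}$. Its last exit has weight $1/S_{\Gamma_g}$. The product of these weights is at least $1/S$. Consequently,

$$\sum_{i\text{ exit of }s}\gamma_i\le1\qquad\text{for every scenario }s. \tag{8}$$

We choose targets starting from the root. The incoming stock $z_0$ of the path containing the root is $0$. For any other path, it is the target at the predecessor of its first node. That predecessor is an exit of an earlier path. Let $\eta_\Gamma$ be the sum of the numbers $\gamma_i$ over the exits taken on the way to $\Gamma$.

Label the nodes of $\Gamma$ by $1,\dots,k$. Call a trajectory *admissible for $\Gamma$* if its requirement at the first node of $\Gamma$ is at most $z_0$. With the measures of Definition 2.2, we shall maintain

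$$P_s(x\text{ is admissible for }\Gamma)\ge1-\eta_\Gamma \tag{9}$$

for every $s$ meeting $\Gamma$. This holds on the path containing the root.

Assume (9) for $\Gamma$, and let $s$ exit at $i$. By (8), $1-\eta_\Gamma\ge\gamma_i$. Since $P_s$ has finite support, there is a largest number $z^s$ such that

$$P_s\big(x\text{ is admissible for }\Gamma,\ o_i(x_i)\ge z^s\big)\ge\gamma_i .$$

Let $z_i$ be the maximum of $z^s$ over the scenarios that exit at $i$. For each of them, the admissible trajectories with $o_i(x_i)>z_i$ have probability less than $\gamma_i$. Therefore

$$P_s\big(o_i(x_i)\le z_i\big)\ge1-\eta_\Gamma-\gamma_i .$$

The requirement of a trajectory at the next node is at most $o_i(x_i)$. This proves (9) for the paths attached at $i$, and completes the choice of targets.

For each exit $i$, take a scenario $s$ with $z^s=z_i$. Restrict $P_s$ to the admissible trajectories with $o_i(x_i)\ge z_i$, and project onto the nodes $1,\dots,i$ of $\Gamma$. The resulting measure $Q_i$ satisfies the assumptions of Lemma 3.2. We obtain a run on $\Gamma$ that meets all targets and costs at most $\frac{\Lambda}{1-\theta}\sum_{n\in\Gamma}w_n$.

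These runs form a feasible policy, because each incoming stock is zero at the root or is a target met on an earlier path. Summing over the paths proves the assertion. □

**Theorem 3.4** *Every one-stock problem with $S$ scenarios satisfies*

$$V\le(4+6\ln S)\,D^{na}.$$

**Proof:** Join every nonterminal node to one successor through which the largest number of scenarios pass. This is the heavy-path partition of [13]. Whenever a scenario changes paths, the number of scenarios through its current node is at least halved. Thus $h\le1+\log_2S$.

Apply Theorem 3.3 with $\theta=1/4$ to a budget whose sum is $D^{na}$. The factor is at most

$$\tfrac43(1+\ln4)+\tfrac43\Big(1+\frac{1+\ln4}{\ln2}\Big)\ln S\le4+6\ln S .\qquad\square$$

Given the convex combinations in (4), the construction needs only quantiles and minimum-cost interval covers. It therefore takes polynomial time in the size of these combinations. It uses only stage decisions that already occur in them.

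The estimate extends to several stocks under an additional condition. Let $r_n^j$ and $o_n^j$ denote the components belonging to row $j$. We call the stocks *separately controllable* if, for every $n$ and all $x^1,\dots,x^m\in X_n$, there is an $x\in X_n$ with

$$r_n^j(x)\le r_n^j(x^j),\quad o_n^j(x)\ge o_n^j(x^j)\quad(j=1,\dots,m),\qquad \kappa_n(x)\le\sum_{j=1}^m\kappa_n(x^j). \tag{10}$$

This holds, for example, in multi-item production with joint set-up costs and no shared capacity.

**Corollary 3.5** *If the $m$ stocks are separately controllable, then $V\le m(4+6\ln S)D^{na}$.*

**Proof:** A budget with sum $D^{na}$ remains a budget when only row $j$ of (2) is kept. The proof of Theorem 3.4 gives a policy satisfying that row at cost at most $(4+6\ln S)D^{na}$. Combine these $m$ policies at every node by (10). □

## 4 Sharpness of the logarithmic bound

Our examples are *transition models*. The decision is $x=(r,o,v)\in\mathbb R^m\times\mathbb R^m\times\mathbb R$, with requirement $r$, outgoing stock $o$, and cost $\langle f_n,x\rangle=v$. The stage sets are

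$$X_n=\{(r,o,v)\in[0,M]^{2m+1}:\ v\ge g_n(r,o)\}.$$

Here $g_n:\mathbb R_+^{2m}\to[0,v^*]$ is lower semicontinuous, and $M\ge v^*$. These models are feasible. For large $M$, the scenario dual retains essentially nothing beyond the budgets.

**Lemma 4.1** *Let $w$ be a budget for a transition model with the upper bound $M$ omitted. For every $\varepsilon>0$ and all sufficiently large $M$, the bounded model satisfies $D^{na}\le\sum_nw_n+\varepsilon$.*

**Proof:** Put $\bar v_n=w_n/\pi_n$. Choose $K>0$ bounding these numbers and all components of the trajectories in the supports of the measures $P_s$. Write $\mathbb E_s$ for expectation under $P_s$, and $\mathbf 1$ for the vector of ones. For $\eta\in(0,1)$ define one more trajectory of scenario $s$ by

$$r_n'=\frac{K\mathbf 1-(1-\eta)\mathbb E_sr_n}{\eta},\qquad o_n'=\frac{2K\mathbf 1-(1-\eta)\mathbb E_so_n}{\eta},\qquad v_n'=v^*+\frac{\bar v_n-(1-\eta)\mathbb E_sv_n}{\eta},$$

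except that $r'_1=0$ at the root. The components of $r_n'$ lie in $[0,K/\eta]$ and those of $o_n'$ in $[K/\eta,2K/\eta]$. Moreover, $v^*\le v_n'\le v^*+K/\eta$. Hence this trajectory is feasible if $M\ge v^*+2K/\eta$.

Mix it, with weight $\eta$, with $P_s$. The mean decision at $n$ is $(K\mathbf 1,2K\mathbf 1,\bar v_n+\eta v^*)$, with first component $0$ at the root. It does not depend on $s$. Proposition 2.1 gives $D^{na}\le\sum_nw_n+\eta v^*T$, and we choose $\eta$ small. □

A *lot-sizing model with concave costs* is a transition model with

$$g_n(r,o)=\sum_{j=1}^mG_n\big((o^j+d_n^j-r^j)_+\big).$$

Here $d_n^j\ge0$ is the demand for item $j$, and the argument of $G_n$ is the amount produced. Each $G_n$ is bounded, nondecreasing, concave and lower semicontinuous, with $G_n(0)=0$. The stocks are separately controllable: in (10), take the $j$th components of $r$ and $o$ from $x^j$, and put $v=g_n(r,o)$.

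Write $H_t=1+\frac12+\dots+\frac1t$.

**Theorem 4.2** *For all integers $m,k\ge1$ and every $\varepsilon>0$, there is an $m$-item lot-sizing model with concave costs, $S=mk$ scenarios and $T=k+1$ stages such that*

$$V\ge mk,\qquad D^{na}\le\sum_{t=1}^k\frac1{H_t}+\varepsilon .$$

**Proof:** The tree has a trunk with nodes $1,\dots,k$. At trunk node $i$, the scenarios $(i,j)$, $j=1,\dots,m$, branch off and continue without further branching to stage $k+1$. All scenarios are equally likely.

Fix $b>1$. The only demand of scenario $(i,j)$ is for $b^i$ units of item $j$, at its first node off the trunk. On the trunk let

$$\pi_tG_t(u)=\sum_{i=t}^k\min\{1,u/b^i\}.$$

Off the trunk let $\pi_nG_n(u)=mk$ for $u>0$.

A policy that produces off the trunk costs at least $mk$. For any other feasible policy, the amounts $u_t^j$ produced on the trunk satisfy $\sum_{t\le i}u_t^j\ge b^i$ for all $i$ and $j$. Its cost is therefore at least

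$$\sum_{j=1}^m\sum_{i=1}^k\sum_{t=1}^i\min\{1,u_t^j/b^i\}\ge mk .$$

We now construct a budget. In scenario $(i,j)$, choose $t\in\{1,\dots,i\}$ with probability $1/((i-t+1)H_i)$. Produce the whole demand at node $t$ and store it until it is needed. The weighted cost of this lot is

$$\pi_tG_t(b^i)\le i-t+1+\frac1{b-1}\le\frac b{b-1}(i-t+1).$$

Since $H_i\ge H_t$, a budget is given by $w_t=b/((b-1)H_t)$ on the trunk and zero elsewhere. Choose $b$ large and apply Lemma 4.1. □

Splitting the sum at $t=k/\ln^2k$ shows that

$$\sum_{t=1}^k\frac1{H_t}=(1+o(1))\frac k{\ln k}. \tag{11}$$

**Corollary 4.3** *As $S\to\infty$, the best factor $R$ in the inequality $V\le R\,D^{na}$ has the following size.*

*(1) For all one-stock problems with $S$ scenarios, $(1-o(1))\ln S\le R\le4+6\ln S$.*

*(2) For those whose tree has a path partition of height at most two, $R=(1+o(1))\ln S$.*

*(3) For $m$ separately controllable stocks and $S=mk$ with $k\ge m$, the order of $R$ is $m\ln S$, uniformly in $m$.*

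**Proof:** The lower bounds follow from Theorem 4.2 and (11). The tree used there has a path partition of height at most two, and in (3) we have $\ln k\ge\frac12\ln S$. The upper bounds follow from Theorem 3.4, from Theorem 3.3 with $\theta=1/\ln S$, and from Corollary 3.5, respectively. □

## 5 Dependence on the horizon

When $S$ is very large, the following elementary estimate is better than Theorem 3.4.

**Proposition 5.1** *Every one-stock problem with $T$ stages satisfies $V\le T\,D^{na}$.*

**Proof:** Take a budget $w$ with sum $D^{na}$. Markov's inequality gives $P_s(\kappa_n(x_n)>Tw_n)<1/T$; the probability is zero if $w_n=0$. Thus each scenario has a trajectory $x^s$ with $\kappa_n(x_n^s)\le Tw_n$ at all its nodes.

At node $n$, select among the decisions $x^s_n$, $s\ni n$, one with the largest outgoing stock. If $n\neq1$ and this decision belongs to $x^s$, its requirement is at most $o_{a(n)}(x^s_{a(n)})$. That is at most the stock selected at $a(n)$. The resulting policy is feasible and costs at most $T\sum_nw_n$. □

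The examples of Section 4 give a factor of order $\log T$ for one stock. One might therefore expect that $\log S$ can be replaced by $\log T$ in Theorem 3.4. This fails even for independent noise.

**Theorem 5.2** *For every integer $L\ge2$, there is a one-stock problem with $T=8L^2+1$ stages, driven by independent and identically distributed random variables, for which $V\ge L^2$ and $D^{na}\le9L$.*

**Proof:** Let $\xi_2,\dots,\xi_T$ be independent and uniform on $\{0,\dots,L-1\}$. For $r\ge0$ define

$$\varphi_\xi(r)=\begin{cases}\xi+1&\text{if }\xi+\frac12\le r<\xi+1,\\ \lfloor r\rfloor&\text{otherwise.}\end{cases}$$

This function is nondecreasing and upper semicontinuous. The *level* at stage $t$ is $\ell_t=\varphi_{\xi_t}(r_t)$, with $\ell_1=0$. For $t<T$ we use the transition cost

$$g(r_t,o_t)=\begin{cases}0&\text{if }o_t\le\ell_t,\\ 1&\text{if }\ell_t<o_t\le\ell_t+\frac12,\\ L^2&\text{otherwise.}\end{cases}$$

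At stage $T$, the cost is zero if $\ell_T\ge L$ and is $L^2$ otherwise. These costs are lower semicontinuous. Call a cost of $1$ a *payment* and a cost of $L^2$ a *penalty*.

A payment at stage $t$ is *successful* if $\xi_{t+1}=\ell_t$. In the absence of penalties, the level can rise only through a successful payment, and then by at most one. Avoiding all penalties therefore requires $L$ successes. Under a nonanticipative policy, each payment succeeds with conditional probability at most $1/L$. If the expected number of payments is $q$, the probability of avoiding all penalties is thus at most $q/L^2$. The expected cost is at least $q+L^2(1-q/L^2)=L^2$.

To construct a budget, extend $(\xi_t)$ to an infinite independent sequence. For $1\le i\le L$ and $0\le j<L$, put

$$\tau(i,j)=\min\big\{t>\max\{\tau(i-1,j),\tau(i,j-1)\}:\ \xi_{t+1}=j\big\},$$

where $\tau(0,j)=\tau(i,-1)=0$. This is the familiar recursion for queues in series (cf. [8]). The times are almost surely finite and pairwise distinct.

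Call a scenario *good* if $\tau(L,L-1)\le8L^2$. This event depends only on $\xi_2,\dots,\xi_T$. In a good scenario, let trajectory $i$ carry its stock forward and pay exactly at the times $\tau(i,0),\dots,\tau(i,L-1)$, choosing $o_t=\ell_t+\frac12$ at those times. It reaches level $L$ without a penalty. The uniform distribution on these $L$ trajectories has expected cost at most $1/L$ at each nonterminal node.

In any other scenario, keep the stock at zero and incur the final penalty. We obtain a budget with

$$\sum_nw_n=8L+L^2\,\mathbb P\big(\tau(L,L-1)>8L^2\big).$$

Tracing the maxima in the recursion backwards gives a monotone lattice path of $2L-1$ points from $(1,0)$ to $(L,L-1)$. Along it, each time is the first occurrence of the required value after the preceding time. There are at most $4^L$ such paths.

For a fixed path, the waiting times are independent and geometric with parameter $1/L$. If $Z$ is binomial with parameters $8L^2$ and $1/L$, the probability that their sum exceeds $8L^2$ is at most

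$$\mathbb P(Z\le2L)\le e^{2L}\,\mathbb Ee^{-Z}\le e^{2L-8L(1-1/e)}\le e^{-3L}.$$

Hence $\sum_nw_n\le8L+L^24^Le^{-3L}\le8L+L^2e^{-L}<8L+1$. Lemma 4.1 completes the proof. □

The best factor depending on $T$ alone therefore lies between a constant times $\sqrt T$ and $T$. We have not determined its order.

## 6 Scenario versus nodal and geographical decomposition

The other two bounds compared in [5] have no counterpart of Theorem 3.4. The reason is the usual weakness of the linear relaxation of a knapsack covering constraint.

**Proposition 6.1** *Among one-stock problems, the ratios $V/D^d$ and $V/D^c$ are unbounded already for $S=1$.*

**Proof:** Let $M\ge1$. For nodal decomposition, take $T=2$, $X_1=\{0,1\}$, $X_2=\{0\}$, cost $x_1$, and the dynamic constraint $Mx_1\ge1$ at the second node. Relaxing this constraint convexifies $X_1$, so $D^d=1/M$.

For geographical decomposition, take one node, two locations with decisions $x^1,x^2\in\{0,1\}$, and cost $x^1+x^2$. Relaxing the coupling constraint $M(x^1+x^2)\ge1$ gives $D^c=1/M$. In both examples $V=D^{na}=1$. □

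Thus, on one-stock problems, geographical decomposition can improve on scenario decomposition by at most the factor $4+6\ln S$, while it can be worse by an arbitrary factor.

Next we show that the assumption on the dynamics cannot be dropped.

**Proposition 6.2** *The ratio $V/D^{na}$ is unbounded for $S=T=2$ in each of the following cases:*

*(1) constraint (2) has two rows;*

*(2) it has one row, but the coefficient of $x_{a(n)}$ may differ between the successors of $a(n)$.*

**Proof:** Let $M\ge2$, and let the first-stage decision $x\in\{-M,-1,1,M\}$ have zero cost. In each of two equally likely scenarios, the second-stage decision $v\in\{0,1\}$ costs $v$. The respective constraints are

$$x+(M+1)v\ge1\qquad\text{and}\qquad -x+(M+1)v\ge1 .$$

Every $x$ forces $v=1$ in exactly one scenario, so $V=1/2$.

In the first scenario, mix $(x,v)=(1,0)$ and $(-M,1)$ with weights $M/(M+1)$ and $1/(M+1)$. In the second, reverse the signs of $x$. Both mixtures have mean $\bar x=0$, so $D^{na}\le1/(M+1)$. This proves (2). For (1), use $B_1=(1,-1)^{\top}$ and make the unused row redundant in each scenario. □

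Finally, for nonlinear costs it matters that the epigraph variable receives a multiplier. It does so in the nonanticipativity constraints of Section 6 of [5], but not in those of Section 3.1 there.

To see the difference, let $x\in\{0,1,M\}$ have first-stage cost $\min\{x,1\}$. Let one scenario, of probability $1/M$, require $x\ge1$, and let the other require nothing. Then $V=1$. If only the means of $x$ must agree, the second scenario can represent $\bar x=1$ at cost $1/M$, so the bound is at most $2/M$. When the mean costs must also agree, Theorem 3.4 applies. Since its proof uses only budgets, agreement of this one scalar at each node already gives the logarithmic guarantee.
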